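# The Exact Cost of Label Agreement in Decentralized Complete Dictionary Learning via a Sharp Log-Sobolev Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nodes that learn a dictionary together must give its atoms the same order and the same signs, although the data determine neither. Existing decentralized algorithms rely on a common initialization or on an exchange of atoms. In this paper, we determine what this agreement costs. Suppose that two nodes share randomness and hold $n\times n$ orthogonal dictionaries whose atoms are close and whose Frobenius deviation is at most $\delta$, where $1/\ln n\ll\delta^2\ll n$. Without communication, their best probability of choosing the same labels is $n^{-(1/4+o(1))\delta^2}$. A message of $(1+o(1))\delta^2\log_2 n$ bits is necessary and sufficient for reliable agreement, and we find the whole trade-off between these two points. The converse rests on a new log-Sobolev inequality on the orthogonal group. For densities with logarithmic oscillation $o(n^2)$, it improves the Bakry–Émery constant by a factor of two, which is optimal. Moreover, $N$ silent nodes with noisy Bernoulli-Gaussian data need $\Theta(n^2\ln n\ln N)$ samples each to output the same labeled dictionary, and $\ell^4$-norm maximization attains this order.

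## I. Introduction

When data are collected at many terminals, it is often preferable to learn from them where they are and to combine only the results. This requires the terminals to express their results in the same coordinates.

Dictionary learning (DL) does not supply such coordinates. It factors the observations into a dictionary and a sparse coefficient matrix, and reordering the atoms or changing their signs gives an equally good factorization. We call a choice of order and signs a *labeling*. A single learner can ignore this choice, but a network cannot.

Lu and Lian [1] proposed *Decentralized Matching, Stretching, and Projection* (DMSP), a decentralized form of the $\ell^4$-based algorithm in [2]. DMSP adds the gradient matrices of different nodes row by row, so the nodes need a common labeling. They are all started from the same matrix. The convergence theorem then assumes that all estimates are near one common signed permutation of the ground truth, and it controls their Frobenius deviation. The recovery error reported in [1], including that of the runs without communication, is unchanged by relabeling and does not test this assumption.

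In this paper, we ask what the assumption costs. How small must the deviation be for a common initialization, or any other shared randomness, to produce a common labeling? If the deviation is larger, how many bits must be sent?

### A. Previous Work

Earlier approaches fall into two categories. Those in the first category align local estimates after exchanging them, as in sign fixing for distributed principal component analysis [3] and atom matching for federated DL [4]. They transmit whole atoms and do not isolate the cost of labeling.

Those in the second category use shared randomness. Continuous deterministic choices of an orbit representative often do not exist [5], but randomized choices can be stable. Stable rounding was studied in [6], and under permutation symmetry in [7]. Replicable learning [8] asks independent runs for identical outputs, and [9] relates its sample complexity to isoperimetry. The work closest to ours is on agreement distillation, where two parties extract a common string from correlated bits. Bogdanov and Mossel [10] treated silent parties, and Guruswami and Radhakrishnan [11] found the trade-off with communication.

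We use the hypercontractive method of [10], [11] and the Poisson matching technique of Li and Anantharam [12]. Our sample bounds follow the pattern of isoperimetric lower bounds and majority amplification known from replicability [8], [9]. Two difficulties are specific to dictionaries:

- A node does not know which of its atoms corresponds to which atom of another node. Both the message and the decision must therefore be functions of an unordered set.
- Orthogonality couples the atoms, so sharp inequalities for product spaces do not apply. The Bakry–Émery criterion [13] gives the log-Sobolev constant $(n-2)/2$ on $\mathrm{SO}(n)$, in the normalization of (6) below. This is the constant in standard use [14], [15], and it loses a factor of two in our problem. To the best of our knowledge, refinements such as [16] do not change its leading term.

### B. Our Contributions

The results of this paper are as follows:

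- We determine the optimal agreement exponent for every message length, including its leading constant (Theorem 5).
- We prove a log-Sobolev inequality on $\mathrm{SO}(n)$ with the optimal constant $(1-o(1))n$ for densities of logarithmic oscillation $o(n^2)$ (Theorem 3).
- We determine the sample complexity of silent agreement among $N$ nodes up to constant factors (Theorem 6). The lower bound applies to DMSP with any shared initialization.

These results concern information and communication. We make no claim about running time.

### Notations

The rows of $A$ are $a_1,\ldots,a_n$, and similarly for other matrices. $\mathcal S$ denotes the group of $n\times n$ signed permutation matrices, so $|\mathcal S|=2^nn!$. $\mu$ denotes the Haar probability measure on $\mathrm O(n)$ or $\mathrm{SO}(n)$. These groups carry the Riemannian metric induced by the Frobenius norm, whose Ricci curvature is $(n-2)/4$ [14]. The gradient, Laplacian, and heat semigroup are $\nabla$, $\Delta$, and $H_t=e^{t\Delta}$. We write

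$$\mathrm{Ent}(f)=\int f\ln f\,d\mu-\int f\,d\mu\,\ln\int f\,d\mu .$$

Positive constants $c,C$ may change from line to line.

## II. Problem Formulation

As in [1], a dictionary $D\in\mathrm O(n)$ is represented by $A=D^{\mathsf T}$, whose rows are the atoms. Given observations $Y$, the $\ell^4$-based estimate solves

$$\max_{A\in\mathrm O(n)}\ \|AY\|_4^4. \tag{1}$$

The objective depends only on the unlabeled dictionary $\mathcal SA=\{PA:P\in\mathcal S\}$.

Consider first two nodes that already have estimates. A pair $A,A'\in\mathrm O(n)$ is *admissible* if

$$\|A-A'\|_F\le\delta,\qquad \max_i\|a_i-a_i'\|_2\le\eta .$$

For $\eta<1/\sqrt2$, the second condition makes the correspondence between atoms unique.

In an *$M$-message protocol*, the nodes share a random variable that is independent of their inputs. A common initialization is one example. Node 1 sees $\mathcal SA$, outputs one of its elements $P_1A$, and sends a message in $\{1,\ldots,M\}$. Node 2 sees $\mathcal SA'$ and the message, and outputs an element $P_2A'$. All maps are measurable. The nodes *agree* if $P_1=P_2$. The case $M=1$ means no communication.

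Let $\pi^*$ be the supremum, over protocols, of the worst-case agreement probability over admissible pairs. We let $n\to\infty$ with

$$\eta\to0,\qquad \delta\le\tfrac12\eta\sqrt n,\qquad \Lambda:=\delta^2\ln n\to\infty,\qquad \frac{\ln M}{\Lambda}\to\rho. \tag{2}$$

With a suitable $\eta$, this covers every $\delta$ such that $1/\ln n\ll\delta^2\ll n$.

Consider next $N$ silent nodes with shared randomness. Each has $p$ independent samples

$$y=D_ox+\sigma\xi,\qquad x_k\sim_{i.i.d.}\mathrm{BG}(\theta),\qquad \xi\sim\mathcal N(0,I). \tag{3}$$

Here $\theta\in(0,1)$, $\sigma>0$, and $\mathrm{BG}(\theta)$ is the product of independent Bernoulli$(\theta)$ and standard Gaussian variables. This is the model of [1] with added noise. Noise excludes exact local recovery, after which the nodes could simply sort their atoms.

The nodes *succeed* if there is one $P\in\mathcal S$ such that each row of each node's output is within $1/2$ of the corresponding row of $PD_o^{\mathsf T}$. Let $p^*(n,N,\epsilon)$ be the least $p$ for which some protocol succeeds with probability at least $1-\epsilon$ for every $D_o\in\mathrm O(n)$.

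## III. Label Agreement Algorithms

### A. Two Nodes

A single shared reference can be fragile. Suppose that each atom is oriented by its inner product with a shared Gaussian vector. Rotating $n/2$ disjoint pairs of atoms by an angle $\phi\le\pi/2$ causes a deviation of at most $\phi\sqrt n$, and all signs survive with probability $(1-2\phi/\pi)^{n/2}$. This rule therefore fails once $\delta\gg n^{-1/2}$.

Algorithm 1 instead lets the nodes select, from many shared references, one that is well aligned with their dictionaries. Its parameters are $\beta,h>0$ and $s\in(0,1]$. For a unit vector $a$, let $q_a$ be the Gaussian density with mean $\beta a$, variance $s^2$ along $a$, and identity covariance on $a^\perp$. For a matrix $A$ with unit rows, define

$$q_A(Z)=\prod_{i=1}^n q_{a_i}(z_i),\qquad \bar q_A=\frac1{|\mathcal S|}\sum_{P\in\mathcal S}q_{PA}.$$

The density $\bar q_A$ depends only on $\mathcal SA$.

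To *decode* $Z$ against $A$, form the bipartite graph with an edge $(i,k)$ whenever $|\langle z_i,a_k\rangle|\ge h$. If it has a unique perfect matching $\pi$, output the matrix with rows $\mathrm{sign}(\langle z_i,a_{\pi(i)}\rangle)a_{\pi(i)}$. Otherwise, output the lexicographically largest element of $\mathcal SA$. The output depends only on $Z$ and $\mathcal SA$.

> **Algorithm 1: Label Agreement**
>
> 1. Share a unit-intensity Poisson process of points $(Z,m,t)$ in $\mathbb R^{n\times n}\times\{1,\ldots,M\}\times(0,\infty)$.
> 2. Node 1 selects the point minimizing $t/\bar q_A(Z)$ and sends its mark $m$.
> 3. Among the points with this mark, node 2 selects the one minimizing $t/\bar q_{A'}(Z)$.
> 4. Each node decodes its selected $Z$ against its own dictionary.

In the regime (2), we use

$$s=\max\{\sqrt\eta,(\ln n)^{-1/4}\},\qquad h=(1+2s)\sqrt{2\ln n},\qquad \beta=(1+5s)\sqrt{2\ln n}. \tag{4}$$

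The small variance along each atom keeps all $n$ correct edges above the threshold, although $\beta$ barely exceeds it.

### B. Many Silent Nodes

When $M=1$, both nodes in Algorithm 1 apply the same random map. Let $\mathcal L$ denote this map with the parameters

$$s=1,\qquad \beta=16\sqrt{\ln(n/\epsilon)},\qquad h=\beta/2. \tag{5}$$

> **Algorithm 2: Silent $\ell^4$-Based DL (at each node)**
>
> 1. Split the local samples into $2\lceil\log_2N\rceil$ equal batches.
> 2. Solve (1) on each batch and apply $\mathcal L$ to obtain a candidate. All nodes and batches use the same Poisson process.
> 3. Output a candidate that is within Frobenius distance $1/4$ of more than half of the candidates. If there is none, output the first candidate.

## IV. Performance Analysis

We begin with the two ends of the trade-off.

**Theorem 1** (Cost of Label Agreement, Informal Version of Theorem 5). *At deviation $\delta$, the optimal agreement probability of two silent nodes is $n^{-(1/4+o(1))\delta^2}$. Reliable agreement takes a message of $(1+o(1))\delta^2\log_2n$ bits.*

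We prove the formal version in three steps. The first is the analysis of Algorithm 1.

**Theorem 2.** *Assume (2) and (4). Uniformly over admissible pairs, the agreement probability of Algorithm 1 is at least $\exp\big(-[(1-\rho)^2/4+o(1)]\Lambda\big)$ if $\rho\le1$, and it tends to one if $\rho>1$.*

Appendix B contains the proof. For the converse, observe that the possible outputs of a deterministic labeling rule form a set of measure $1/|\mathcal S|=e^{-(1+o(1))n\ln n}$. We need to know how quickly a random perturbation leaves such a set. The next theorem takes advantage of the fact that $n\ln n$ is much smaller than the dimension of the group.

**Theorem 3** (Log-Sobolev Inequality). *Let $n\ge3$, let $f$ be a smooth positive function on $\mathrm{SO}(n)$, and let $K=\ln(\max f/\min f)$. Then*

$$\int\frac{|\nabla f|^2}{f}\,d\mu\ \ge\ \Big(n-10-12(nK)^{1/3}\Big)\,\mathrm{Ent}(f). \tag{6}$$

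Appendix C contains the proof. For $K=o(n^2)$, the constant is $(1-o(1))n$. This is optimal, because $\Delta x_{1,1}=-\frac{n-1}2x_{1,1}$, and so $f=1+ux_{1,1}$ gives the ratio $n-1$ as $u\to0$. The Bakry–Émery argument keeps the curvature term in Bochner's formula and discards the Hessian term. We show that, on average, the Hessian term is asymptotically at least as large as the curvature term.

The inequality is also useful outside DL. Let $F$ be 1-Lipschitz on $\mathrm{SO}(n)$, whose diameter is at most $\pi\sqrt n$. Herbst's argument [13], applied to $e^{uF}$ for $0\le u\le nr/2$, gives

$$\mu\{F\ge\mathbb EF+r\}\le e^{-(1-o(1))nr^2/4}\qquad\text{for } r=o(\sqrt n),$$

whereas curvature alone gives $e^{-(n-2)r^2/8}$.

We now apply Theorem 3 to protocols. A *Brownian pair at time $t$* consists of a Haar matrix $A\in\mathrm O(n)$ and the position $A'$ at time $t$ of the diffusion with generator $\Delta$ started at $A$.

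**Theorem 4.** *Let $\gamma\in(0,1)$, and suppose that $\alpha:=n-10-12\big(n\ln(1+|\mathcal S|)/\gamma\big)^{1/3}$ is positive. On a Brownian pair at time $t$, every $M$-message protocol has agreement probability at most*

$$3M^\gamma\,|\mathcal S|^{-\gamma(1-\gamma)(1-e^{-\alpha t})}.$$

Appendix D contains the proof. Brownian pairs at a time slightly below $\delta^2/n^2$ are admissible with probability at least $1/2$, and at that time Theorems 2 and 4 match.

**Theorem 5** (Cost of Label Agreement). *Assume (2). If $\rho\le1$, then*

$$\pi^*=\exp\left(-\left[\frac{(1-\rho)^2}{4}+o(1)\right]\delta^2\ln n\right).$$

*If $\rho>1$, then $\pi^*\to1$.*

Appendix E contains the proof. Theorem 5 shows that silent agreement fails when $\delta\sqrt{\ln n}\to\infty$. Lemma 10 below, with $\epsilon=1/n$, shows that it succeeds when $\delta\sqrt{\ln n}\to0$. The last theorem expresses this threshold in terms of samples and extends it to $N$ nodes.

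**Theorem 6** (Sample Complexity of Silent Agreement). *There are absolute constants $c,n_0>0$, and a constant $C$ depending only on $\theta$ and $\sigma$, such that for $n\ge n_0$, $N\ge2$, and $0<\epsilon\le1/10$,*

$$c\,\frac{\sigma^2}{\theta}\,\frac{n^2\ln n\,\ln N}{\epsilon^2}\ \le\ p^*(n,N,\epsilon)\ \le\ C\,\frac{n^2\ln(n/\epsilon)\,\ln N}{\epsilon^2}.$$

*Algorithm 2 attains the upper bound.*

Appendix F contains the proof. For fixed $\theta$ and $\sigma$, the two bounds have the same order whenever $\epsilon\ge n^{-O(1)}$. By comparison, $O(n)$ samples suffice to estimate every atom to a small constant error up to labeling [17, Theorem 2.3]. Agreeing on the labels thus takes far more samples than learning the atoms.

The lower bound also applies to any $N'\ge2$ nodes whose outputs depend on disjoint sets of samples. For example, run DMSP on a ring with $T$ outer iterations, $T_c$ consensus iterations, and $p$ samples from (3) per node. If $N'=\lfloor N/(2TT_c+1)\rfloor\ge2$, then success with probability $0.9$ for every $D_o$ requires

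$$(2TT_c+1)\,p\ \ge\ c\,\sigma^2\theta^{-1}n^2\ln n\,\ln N',$$

whichever shared initialization is used.

## V. Conclusion

We determined the leading-order communication cost of giving two nearby orthogonal dictionaries the same labels, and the order of the sample size at which communication becomes unnecessary. The exact constant came from a log-Sobolev inequality that reaches the spectral gap of the orthogonal group. Interactive protocols and the constant in Theorem 6 are not settled here.

## Appendix A: Lemmas for the Performance Analysis

We say that $Z$ *fits* $A$ if $\langle z_i,a_i\rangle\ge h$ for every $i$ and the identity is the only perfect matching of the decoding graph. Let $\mathcal G$ be the set of matrices that fit both $A$ and $A'$. The first lemma is a version of the Poisson matching lemma [12].

**Lemma 7.** *The agreement probability of Algorithm 1 is at least*

$$\int_{\mathcal G}\left(\frac1{q_A}+\frac1{Mq_{A'}}\right)^{-1}dZ. \tag{7}$$

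*If $M=1$, it is also at least $\int_{\mathcal G}q_A\,dZ-2v$, where $v$ is the total variation distance between $q_A$ and $q_{A'}$.*

*Proof.* Both nodes select $(Z,m,t)$ exactly when no other point beats it in either competition. The region of such points has measure $tJ(Z)$, where

$$J(Z)=\frac{M-1}{\bar q_A(Z)}+\int\max\left\{\frac{\bar q_A(Z')}{\bar q_A(Z)},\frac{\bar q_{A'}(Z')}{\bar q_{A'}(Z)}\right\}dZ'.$$

By the Mecke formula for Poisson processes, a commonly selected reference has sub-probability density $M\int_0^\infty e^{-tJ(Z)}dt=M/J(Z)$.

If this reference lies in $P\mathcal G$, the outputs are $PA$ and $PA'$. In particular, the sets $P\mathcal G$ are disjoint. Moreover, $\bar q_A(PZ)\ge q_A(Z)/|\mathcal S|$, and likewise for $A'$. Bounding the maximum by a sum gives $J\le M/\bar q_A+1/\bar q_{A'}$. Summing over $P$ proves (7).

If $M=1$, then $\int\max\{\bar q_A,\bar q_{A'}\}\le1+v$ by convexity of total variation. Hence $1/J\ge\min\{\bar q_A,\bar q_{A'}\}/(1+v)$. The same summation gives the lower bound $(\int_{\mathcal G}q_A-v)/(1+v)\ge\int_{\mathcal G}q_A-2v$. ∎

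**Lemma 8.** *Let $\beta\ge1/s$, and let $a,b$ be unit vectors with $d=\|a-b\|_2\le s^2$. For $z\sim q_b$, the variable $\ell=\ln(q_b(z)/q_a(z))$ satisfies*

$$\mathbb E\ell\le\frac{\beta^2d^2}{2}\left(1+\frac1{s^2\beta^2}+s^2\right),\qquad \mathrm{Var}\,\ell\le C\beta^2d^2.$$

*Proof.* Write $\langle z,b\rangle=\beta+s\xi$, where $\xi$ is standard Gaussian, and let $w=\langle z,b-a\rangle$. Then $w$ is Gaussian with mean $\beta d^2/2$ and variance at most $d^2$, and $\mathbb E[\xi w]=sd^2/2\ge0$. The two densities have the same normalizing constant, so

$$\ell=\beta w+\tfrac12(s^{-2}-1)w^2-(s^{-2}-1)s\xi w.$$

Therefore $\mathbb E\ell\le\beta^2d^2/2+(d^2+\beta^2d^4/4)/(2s^2)$, which gives the first bound. The three terms of $\ell$ have standard deviations at most $\beta d$, $Cs^{-2}(\beta d^3+d^2)$, and $Cs^{-1}(\beta d^2+d)$. Each is at most $C\beta d$. ∎

**Lemma 9.** *Assume (2) and (4). Let $A\in\mathrm O(n)$, and let $B$ have unit rows with $\|b_i-a_i\|_2\le\eta$. Then $Z\sim q_B$ fits $A$ with probability $1-o(1)$, uniformly in $A$ and $B$.*

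*Proof.* Put $r=\sqrt{2\ln n}$. Since $\eta\le s^2$ and $s\to0$, we have $\beta\eta\le sr$ for large $n$.

The variable $\langle z_i,a_i\rangle$ has mean at least $\beta(1-\eta^2/2)\ge h+2sr$ and variance at most $s^2+\eta^2\le2s^2$. It falls below $h$ with probability at most $e^{-r^2}=n^{-2}$.

For $k\ne i$, the variable $\langle z_i,a_k\rangle$ has variance at most one and mean at most $\beta\eta$ in absolute value. The edge $(i,k)$ is therefore present with probability at most $2e^{-(1+s)^2r^2/2}\le2n^{-1-2s}$.

A perfect matching other than the identity contains a permutation cycle of length $j\ge2$. Its edges involve distinct rows of $Z$ and are independent. The expected number of such cycles is at most $\sum_{j\ge2}(2n^{-2s})^j$, which tends to zero because $s\ln n\to\infty$. ∎

**Lemma 10.** *Let $n\ge3$ and $0<\epsilon\le1$. With $M=1$ and the parameters (5), the nodes disagree with probability at most $\beta\|A-A'\|_F+\epsilon/100$ for all $A,A'\in\mathrm O(n)$.*

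*Proof.* The claim is trivial unless $\|A-A'\|_F\le1/4$. Under $q_A$, the entries of $ZA^{\mathsf T}$ and $ZA'^{\mathsf T}$ then have variance one. The diagonal means are at least $3\beta/4$, and the other means are at most $\beta/4$ in absolute value. Hence

$$\int_{\mathcal G}q_A\ge1-4n^2e^{-\beta^2/32}\ge1-\epsilon/100.$$

Pinsker's inequality gives $v\le\beta\|A-A'\|_F/2$. Now apply Lemma 7. ∎

The next lemma is the main step toward Theorem 3. Recall that $\Gamma_2(g)=\frac12\Delta|\nabla g|^2-\langle\nabla g,\nabla\Delta g\rangle$.

**Lemma 11.** *Let $n\ge3$, and let $g$ be smooth on $\mathrm{SO}(n)$, with $\int e^gd\mu=1$ and $|\nabla g|\le\zeta n^{3/2}$ everywhere. Then*

$$\int\Gamma_2(g)\,e^gd\mu\ \ge\ \frac n2\left(1-\frac{10}n-11\zeta\right)\int|\nabla g|^2e^gd\mu.$$

*Proof.* All indices run over $\{1,\ldots,n\}$, and $\mathbb E$ denotes integration against $e^g\mu$. Let $E_{ij}=e_ie_j^{\mathsf T}-e_je_i^{\mathsf T}$ and $L_{ij}F(X)=\frac d{dt}F(Xe^{tE_{ij}})|_{t=0}$. Then $L_{ji}=-L_{ij}$, the operator $\Delta=\frac14\sum L_{ij}^2$ commutes with every $L_{ij}$, and, with Kronecker deltas,

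$$[L_{ij},L_{kl}]=\delta_{jk}L_{il}-\delta_{jl}L_{ik}-\delta_{ik}L_{jl}+\delta_{il}L_{jk}. \tag{8}$$

Define

$$V_{ij}=L_{ij}g,\qquad W_{ij,kl}=L_{ij}V_{kl},\qquad G_{ij}=\sum_kW_{ik,kj}.$$

Norms and inner products of these arrays are entrywise Euclidean. We have $|\nabla g|^2=\|V\|^2/4$ and $\Gamma_2(g)=\|W\|^2/16$. Put $v=\mathbb E\|V\|^2$ and $w=\mathbb E\|W\|^2$. We must show that

$$w\ge2nv\,(1-10/n-11\zeta). \tag{9}$$

We use the hypothesis only through the bound $\mathbb E\|V\|^4\le4\zeta^2n^3v$. Invariance of $\mu$ gives the integration-by-parts rule

$$\mathbb E[L_{ij}F]=-\mathbb E[V_{ij}F]. \tag{10}$$

**1. Bound $W$ by its contraction.** For a traceless matrix $B$, let

$$\widetilde B_{ij,kl}=\delta_{jk}B_{il}-\delta_{jl}B_{ik}-\delta_{ik}B_{jl}+\delta_{il}B_{jk}.$$

Antisymmetry of $W$ within each pair of indices gives $\langle W,\widetilde B\rangle=4\langle G,B\rangle$. The array $\widetilde B$ has the same antisymmetry, and $\sum_k\widetilde B_{ik,kj}=(n-2)B_{ij}$. Hence $\|\widetilde B\|^2=4(n-2)\|B\|^2$. Taking $B$ to be the traceless part of $G$ and using Cauchy–Schwarz, we obtain

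$$\frac{n-2}4\|W\|^2\ge\|G\|^2-\frac{(\mathrm{tr}\,G)^2}{n}. \tag{11}$$

**2. Compute $\mathbb E\|G\|^2$.** By (8),

$$\sum_i[L_{ik},L_{il}]=-(n-2)L_{kl},\qquad G-G^{\mathsf T}=(n-2)V.$$

Since $V$ is skew-symmetric, the second identity gives $\langle V,G\rangle=\frac{n-2}2\|V\|^2$.

For index pairs $a,b$ and smooth functions $\varphi,\psi$, apply (10) to $L_a(\varphi L_b\psi)-L_b(\varphi L_a\psi)$. This gives

$$\mathbb E[L_a\varphi\,L_b\psi]=\mathbb E\big[L_b\varphi\,L_a\psi-\varphi[L_a,L_b]\psi-V_a\varphi L_b\psi+V_b\varphi L_a\psi\big].$$

Take $a=ik$, $b=il$, $\varphi=V_{kj}$, and $\psi=V_{lj}$, and sum over all four indices. With $V^2$ denoting the matrix square,

$$\mathbb E\|G\|^2=\mathbb ER_1+\frac{(n-2)^2}2v-\mathbb E\langle V^2,G\rangle+\mathbb ER_2, \tag{12}$$

where

$$R_1=\sum W_{il,kj}W_{ik,lj},\qquad R_2=\sum V_{il}V_{kj}W_{ik,lj}.$$

Cauchy–Schwarz gives $|R_1|\le\|W\|^2$ and $|R_2|\le\|V\|^2\|W\|$.

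The term $\langle V^2,G\rangle$ need not be small, so we integrate it by parts again. The product rule gives

$$\sum_{i,j,k,l}L_{ik}(V_{kj}V_{il}V_{lj})=2\langle V^2,G\rangle+R_2.$$

Here differentiating the first factor gives $\langle V^2,G\rangle$. Differentiating the second gives the same quantity, because $\sum_iL_{ik}V_{il}=-G_{kl}$ and $\sum_jV_{kj}V_{lj}=-(V^2)_{kl}$. Differentiating the third gives $R_2$. By (10), the left side has expectation $-\mathbb E\|V^2\|^2$. Substituting in (12) yields the exact identity

$$\mathbb E\|G\|^2=\frac{(n-2)^2}2v+\frac12\mathbb E\|V^2\|^2+\mathbb ER_1+\frac32\mathbb ER_2.$$

The quartic term has the favorable sign, and therefore

$$\mathbb E\|G\|^2\ge\frac{(n-2)^2}2v-w-3\zeta n^{3/2}\sqrt{vw}. \tag{13}$$

**3. Bound the trace.** Let $d=\sum L_{ij}V_{ij}=4\Delta g=-\mathrm{tr}\,G$. Since $\Delta$ commutes with $L_{ij}$, we have $L_{ij}d=\sum_{k,l}L_{kl}W_{kl,ij}$. Two applications of (10) give

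$$\begin{aligned}\mathbb Ed^2&=-\mathbb E\sum V_{ij}L_{ij}d-\mathbb E[\|V\|^2d]\\&=w+\mathbb E\sum V_{kl}V_{ij}W_{kl,ij}-\mathbb E[\|V\|^2d]\\&\le\tfrac32w+\mathbb E\|V\|^4+\tfrac12\mathbb Ed^2.\end{aligned}$$

Consequently,

$$\mathbb E(\mathrm{tr}\,G)^2\le3w+8\zeta^2n^3v. \tag{14}$$

**4. Combine the bounds.** From (11), (13), (14), and $n\ge3$,

$$\frac n4w\ge\frac{(n-2)^2}2v-\frac32w-3\zeta n^{3/2}\sqrt{vw}-8\zeta^2n^2v.$$

We may assume that $w\le2nv$ and $\zeta\le1/11$, since (9) is otherwise trivial. Using $w\le2nv$ on the right gives

$$w\ge2nv\,(1-10/n-6\sqrt2\,\zeta-16\zeta^2),$$

which implies (9). ∎

**Lemma 12.** *Assume (2), and let $t=(1-n^{-1/4})\delta^2/(n(n-1))$. For large $n$, a Brownian pair at time $t$ is admissible with probability at least $1/2$.*

*Proof.* Fix $A$, and put $\lambda=(n-1)/2$ and $u(X)=\langle a_i,x_i\rangle$. Direct differentiation gives $\Delta u=-\lambda u$ and $|\nabla u|^2=(1-u^2)/2\le1-u$. At time $\tau$ of the diffusion, we thus have $\mathbb E(1-u)\le\lambda\tau$ and

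$$\frac d{d\tau}\mathrm{Var}\,u=-2\lambda\,\mathrm{Var}\,u+2\,\mathbb E|\nabla u|^2\le2\lambda\tau.$$

It follows that $\|a_i-a_i'\|_2^2=2(1-u(A'))$ has mean at most $(1-n^{-1/4})\delta^2/n$ and standard deviation at most $\delta^2/(n\sqrt\lambda)$.

Since $\eta^2\ge4\delta^2/n$, Chebyshev's inequality shows that some row violates its constraint with probability at most $n/(9\lambda)\le1/3$. The sum over the rows has standard deviation at most $\delta^2/\sqrt\lambda$, so it exceeds $\delta^2$ with probability at most $\sqrt n/\lambda=o(1)$. ∎

**Lemma 13.** *Let $\hat A$ solve (1) for $b$ samples from (3), and let $d=\min_{P\in\mathcal S}\|\hat A-PD_o^{\mathsf T}\|_F$. Then $\mathbb E\min\{1,d\}\le Cn/\sqrt b$, where $C$ depends only on $\theta$ and $\sigma$.*

*Proof.* By rotation invariance of the noise, we may take $D_o=I$. Put $\kappa=3\theta(1-\theta)$. For a unit vector $u$, we have $\mathbb E\langle u,y\rangle^4=\kappa\|u\|_4^4+3(\theta+\sigma^2)^2$. Define the quartic form

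$$\Psi(u)=\frac1b\sum_{k=1}^b\langle u,y_k\rangle^4-\mathbb E\langle u,y\rangle^4,\qquad \|\Psi\|=\max_{\|u\|_2=1}|\Psi(u)|.$$

By Banach's theorem [18], the associated symmetric multilinear form also has norm $\|\Psi\|$. On the unit ball, the gradient and Hessian of $\Psi$ are thus bounded by $4\|\Psi\|$ and $12\|\Psi\|$. In particular, $\|\Psi\|$ is at most twice the maximum of $|\Psi|$ on a $1/8$-net of the sphere with at most $17^n$ points.

For a unit vector $u$, the variable $\langle u,y\rangle$ is sub-Gaussian, uniformly in $u$. The Bernstein inequality for sub-Weibull variables of order $1/2$ [19, Theorem 3.1] therefore gives

$$\mathbb P\big(|\Psi(u)|>C(\sqrt{\tau/b}+\tau^2/b)\big)\le2e^{-\tau}.$$

Hence $\mathbb P(\|\Psi\|>\kappa/24)\le2\cdot17^ne^{-c\sqrt b}$. This is at most $C/\sqrt b$ once $b$ exceeds a constant multiple of $n^2$. For smaller $b$, the lemma is trivial.

The matrix $(\hat a_{i,j}^2)$ is doubly stochastic, so it is a convex combination of permutation matrices. Therefore

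$$\|\hat A\|_4^4\le\max_\pi\sum_i\hat a_{i,\pi(i)}^2\le\max_{P\in\mathcal S}\langle\hat A,P\rangle=n-d^2/2,$$

an inequality also found in [2]. Compare the objective at $\hat A$ with its value at the nearest $P$. Taylor's formula gives

$$\frac\kappa2d^2\le\sum_i[\Psi(\hat a_i)-\Psi(p_i)]\le\Xi d+6\|\Psi\|d^2,\qquad \Xi^2:=\sum_i\|\nabla\Psi(e_i)\|_2^2.$$

If $\|\Psi\|\le\kappa/24$, then $d\le4\Xi/\kappa$. Finally, $\mathbb E\Xi^2\le(16n/b)\,\mathbb E[\langle e_1,y\rangle^6\|y\|_2^2]\le Cn^2/b$. ∎

## Appendix B: Proof of Theorem 2

Let $\gamma=\max\{0,(1-\rho)/2\}$. Let $b_i$ be the point at fraction $\gamma$ of the shorter great-circle arc from $a_i$ to $a_i'$. It is within $\eta$ of both endpoints. Since $\eta\to0$,

$$\|B-A\|_F\le(1+o(1))\gamma\delta,\qquad \|B-A'\|_F\le(1+o(1))(1-\gamma)\delta.$$

Draw $Z\sim q_B$. By Lemma 9, $Z\in\mathcal G$ with probability $1-o(1)$. The parameters (4) satisfy $\beta^2/2=(1+o(1))\ln n$, $s\to0$, and $s\beta\to\infty$. Sum Lemma 8 over the independent rows. The resulting variances are $O(\Lambda)$, so Chebyshev's inequality shows that, with probability $1-o(1)$,

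$$\ln\frac{q_B}{q_A}\le(\gamma^2+o(1))\Lambda,\qquad \ln\frac{q_B}{q_{A'}}\le((1-\gamma)^2+o(1))\Lambda.$$

The lower bound (7) equals

$$\mathbb E_{Z\sim q_B}\left[\mathbf 1_{\mathcal G}\left(\frac{q_B}{q_A}+\frac{q_B}{Mq_{A'}}\right)^{-1}\right].$$

If $\rho\le1$, then $(1-\gamma)^2-\rho=\gamma^2$, and this expectation is at least $e^{-(\gamma^2+o(1))\Lambda}$. If $\rho>1$, then $B=A$. The first ratio equals one and the second tends to zero in probability, so the expectation tends to one. ∎

## Appendix C: Proof of Theorem 3

Normalize $\int f\,d\mu=1$, and put $f_t=H_tf$ and $I(t)=\int|\nabla f_t|^2/f_t\,d\mu$. The standard heat-flow identities [13] are

$$\mathrm{Ent}(f)=\int_0^\infty I(t)\,dt,\qquad I'(t)=-2\int\Gamma_2(\ln f_t)f_t\,d\mu\le0.$$

Hamilton's estimate [20, Theorem 1.1] states that, on a compact manifold with nonnegative Ricci curvature, a positive solution of the heat equation bounded by $\max f$ satisfies

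$$t\,|\nabla\ln f_t|^2\le\ln(\max f/f_t).$$

The right side is at most $K$, since $f_t\ge\min f$.

Let $\zeta=(K/n^2)^{1/3}$ and $b=1-10/n-11\zeta$. We may assume that $K>0$ and $b>\zeta$, since (6) is otherwise trivial. For $t\ge\zeta/n$, we have $|\nabla\ln f_t|\le\zeta n^{3/2}$, and Lemma 11 gives $I'(t)\le-nbI(t)$. Before that time, $I(t)\le I(0)$. Since $b\le1$,

$$\mathrm{Ent}(f)\le\frac{I(0)}n\left(\zeta+\frac1b\right)\le\frac{I(0)}{n(b-\zeta)}.$$

Finally, $n(b-\zeta)=n-10-12(nK)^{1/3}$. ∎

## Appendix D: Proof of Theorem 4

It suffices to prove the bound for each value of the shared randomness. Let $F_m$ be the set of $A$ for which node 1, on input $\mathcal SA$, outputs $A$ itself and sends $m$. Let $F_m'$ be the set of $A'$ for which node 2, on input $(\mathcal SA',m)$, outputs $A'$.

The set $\bigcup_mF_m$ and each set $F_m'$ meet every orbit exactly once, so each has measure $1/|\mathcal S|$. The law of a Brownian pair is invariant under simultaneous left multiplication. The agreement probability is therefore

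$$|\mathcal S|\sum_m\int_{F_m}H_t\mathbf 1_{F_m'}\,d\mu. \tag{15}$$

Let $u=\mathbf 1_{F_m'}+1/|\mathcal S|$ and $r(\tau)=1+(1/\gamma-1)e^{-\alpha(t-\tau)}$ for $0\le\tau\le t$. Work on either component of $\mathrm O(n)$ with its normalized measure. For $\tau>0$, the function $f=(H_\tau u)^{r(\tau)}$ is smooth and satisfies $\ln(\max f/\min f)\le\ln(1+|\mathcal S|)/\gamma$. Differentiating as in Gross [21], and using $r'=\alpha(r-1)$ and Theorem 3, we get

$$\frac d{d\tau}\ln\|H_\tau u\|_{L^{r(\tau)}}=\frac{r-1}{r^2\int f}\left(\alpha\,\mathrm{Ent}(f)-\int\frac{|\nabla f|^2}f\right)\le0.$$

Consequently,

$$\|H_tu\|_{L^{1/\gamma}}\le\|u\|_{L^{r(0)}}\le(2/|\mathcal S|)^{1/r(0)}+1/|\mathcal S|\le3|\mathcal S|^{-1/r(0)}.$$

The final bound holds on both components, and hence on $\mathrm O(n)$.

By concavity, $\sum_m\mu(F_m)^{1-\gamma}\le M^\gamma|\mathcal S|^{\gamma-1}$. Hölder's inequality thus bounds (15) by $3M^\gamma|\mathcal S|^{\gamma-1/r(0)}$. The theorem follows from

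$$\frac1{r(0)}=\frac{\gamma}{1-(1-\gamma)(1-e^{-\alpha t})}\ge\gamma+\gamma(1-\gamma)(1-e^{-\alpha t}).\qquad ∎$$

## Appendix E: Proof of Theorem 5

By Theorem 2, only the upper bound for $\rho<1$ remains. Take $\gamma=(1-\rho)/2$, and take $t$ as in Lemma 12. Then $\ln|\mathcal S|=(1+o(1))n\ln n$, $\alpha=(1-o(1))n$, and $\alpha t=(1+o(1))\delta^2/n\to0$. Hence $(1-e^{-\alpha t})\ln|\mathcal S|=(1+o(1))\Lambda$. Lemma 12 and Theorem 4 give

$$\tfrac12\pi^*\le3\exp\big([\gamma\rho-\gamma(1-\gamma)+o(1)]\Lambda\big)=3e^{-(\gamma^2+o(1))\Lambda}.$$

Since $\Lambda\to\infty$, the constant factors are absorbed in the $o(1)$ term. ∎

## Appendix F: Proof of Theorem 6

**1. Upper bound.** Call a batch *good* if its candidate is within Frobenius distance $1/8$ of $\mathcal L(D_o^{\mathsf T})$. Let $\chi$ be the conditional probability that a batch of size $b$ is not good, given the Poisson process. With $d$ as in Lemma 13, a batch is good if $d\le1/8$ and $\mathcal L$ gives its estimate and the ground truth the same labeling. Since $\beta\ge8$, Lemmas 10 and 13 give

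$$\mathbb E\chi\le\mathbb E\min\{1,\beta d\}+\epsilon/100\le C\beta n/\sqrt b+\epsilon/100.$$

Thus $\mathbb E\chi\le\epsilon/8$ for $b=\lceil C\epsilon^{-2}n^2\ln(n/\epsilon)\rceil$.

If more than half of a node's batches are good, its output is within $1/4$ of a good candidate, and hence within $3/8$ of $\mathcal L(D_o^{\mathsf T})$. Put $k=\lceil\log_2N\rceil$. Given the Poisson process, the batches are independent, so at least $k$ of a node's $2k$ batches are bad with probability at most $(4\chi)^k$. The failure probability of the network is therefore at most

$$\mathbb E\min\{1,N(4\chi)^k\}\le\mathbb E\min\{1,(8\chi)^k\}\le8\,\mathbb E\chi\le\epsilon.$$

**2. Lower bound.** Draw $U=D_o^{\mathsf T}$ from $\mu$, and fix a value of the shared randomness for which the average success probability is at least $1-\epsilon$. Let $Q_U$ be the law of the output of a uniformly chosen node. Symmetry of the coefficients gives $Q_{PU}=Q_U$ for $P\in\mathcal S$. Conditioning on the coefficients and using data processing gives

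$$\mathrm{KL}(Q_U\|Q_V)\le J\|U-V\|_F^2,\qquad J:=\frac{p\theta}{2\sigma^2}. \tag{16}$$

Let $\mathcal B_U$ be the set of outputs whose rows are within $1/2$ of the corresponding rows of $U$, and put $f(U)=Q_U(\mathcal B_U)$. For $P\ne I$, some row of $PU$ is at distance at least $\sqrt2$ from the corresponding row of $U$. The sets $\mathcal B_{PU}$ are therefore disjoint, and $\sum_Pf(PU)\le1$. By independence of the nodes and the AM–GM inequality, the success probability at $U$ is at most $\sum_Pf(PU)^N$.

Let $E=\{U:f(U)\ge1-1/(2N)\}$. If the orbit of $U$ misses $E$, the success probability at $U$ is at most $(1-1/(2N))^{N-1}\le e^{-1/4}<4/5$. Hence

$$\mu(E)\ge(1-5\epsilon)/|\mathcal S|. \tag{17}$$

Let $r=\min\{1/5,\sqrt{\ln N/(5J)}\}$, and let $E_r$ be the open geodesic $r$-neighborhood of $E$. If $U$ is at distance less than $r$ from $V\in E$, then $Q_U(\mathcal B_V)>1/2$. Otherwise, data processing would give

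$$\mathrm{KL}(Q_U\|Q_V)\ge\frac12\ln\frac{N^2}{2N-1}\ge\frac15\ln N,$$

which contradicts (16).

Suppose that $U$ and $PU$ are at distance less than $r$ from $V\in E$ and $V'\in E$, respectively. Both $\mathcal B_V$ and $\mathcal B_{V'}$ then have $Q_U$-probability above $1/2$, so they intersect. Corresponding rows of $U$ and $PU$ are thus within $1+2r<\sqrt2$, which forces $P=I$. The translates of $E_r$ are therefore disjoint, and

$$\mu(E_r)\le1/|\mathcal S|. \tag{18}$$

We now use the Gaussian isoperimetric inequality of Bakry and Ledoux [22]. On a compact connected manifold with normalized volume $\nu$ and Ricci curvature at least $\kappa>0$, it states that

$$\nu(E_r)\ge\Phi\big(\Phi^{-1}(\nu(E))+r\sqrt\kappa\big),$$

where $\Phi$ is the standard Gaussian distribution function. Apply it on each component of $\mathrm O(n)$, with $\kappa=(n-2)/4$. By (18), the argument of $\Phi$ is at most $\Phi^{-1}(2/|\mathcal S|)\le-\sqrt{n\ln n}$ for large $n$. Since $(\ln\Phi)'(x)\ge|x|$ for $x<0$, summing over the components gives

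$$\mu(E_r)\ge\mu(E)\exp\Big(\tfrac r2\sqrt{(n-2)n\ln n}\Big).$$

Together with (17), (18), and $-\ln(1-5\epsilon)\le7\epsilon$, this yields

$$r\le\frac{14\epsilon}{\sqrt{(n-2)n\ln n}}.$$

For large $n$, the right side is below $1/5$, so $r^2=\ln N/(5J)$. Substituting the value of $J$ proves the lower bound. ∎
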